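\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\p}{\bm{p}}
\newcommand{\Aa}{\bm{a}}
\newcommand{\Bb}{\bm{b}}
\newcommand{\Dd}{\bm{d}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Tight Bounds for Dual Price Learning in Online Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case performance of the classical dual method for online linear programming (LP), which prices each arriving column with an optimal dual solution of the LP formed by earlier columns. There are $m\ge2$ constraints, the $n$ columns are in general position and arrive in random order, and the least-norm price is used when several are optimal. For bounded data of either sign, a positive right-hand side proportional to $n$, and $n/m$ above a constant, re-solving in every period has worst-case regret $\Theta(\sqrt{n\log m}+m\log(n/m))$, expected excess $\Theta(m\log(n/m))$ per constraint, and expected Euclidean violation $\Theta(\sqrt{mn}+m^{3/2}\log(n/m))$. Li, Sun and Ye bounded the first two quantities by $O(\sqrt{mn})$ and $O(\sqrt{mn}\log n)$. For packing LPs, we show that the doubling algorithm of Agrawal, Wang and Ye is $(1-\epsilon)$-competitive once the capacities are of order $\epsilon^{-2}\log m+\epsilon^{-1}m\log(1/\epsilon)$, in place of $\epsilon^{-2}m\log(n/\epsilon)$. The first term is known to be necessary. We construct an example showing that, for large $n$, the second term is necessary for every choice of re-solving times and capacity scalings that is fixed in advance. The upper bounds come from a leave-one-out identity and a dimension-free concentration inequality for the sample dual price.
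\end{abstract}

\section{Introduction}

In this paper, we study how the performance of dual price learning depends on the number of constraints. The underlying problem is the binary program
\begin{align}
\tag{ILP}\max\ \ &\bm r^\top\bm x\label{ILP}\\
\text{s.t. }\ &\bm A\bm x\le\Bb,\qquad \bm x\in\{0,1\}^n,\nonumber
\end{align}
with $m$ rows. The columns $(r_j,\Aa_j)$ arrive in uniformly random order, and each must be accepted or rejected on arrival. The dual method solves a scaled LP on the columns seen so far, takes an optimal dual solution $\p$, and accepts a new column when $r_j>\Aa_j^\top\p$.

Li, Sun and Ye \cite{LSY} analyze this method as a benchmark for their one-pass algorithm. Using permutational Rademacher complexity, their Theorem 4 gives regret $O(\sqrt{mn})$ and $\E[\bm A\bm x-\Bb]\le O(\sqrt{mn}\log n)$. The factor $\sqrt m$ comes from a bound that holds for all prices at once. A similar step produces the capacity requirement $\epsilon^{-2}m\log(n/\epsilon)$ of Agrawal, Wang and Ye \cite{AWY}. We determine how far both results can be improved. In both, the polynomial dependence on $m$ separates from the sampling error. It remains as an additive bias, and an explicit example shows that this bias cannot be removed. Throughout, the data are in general position, and our upper bounds use the least-norm optimal price.

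From the perspective of \textbf{regret}, we work in the setting of \cite{LSY}: bounded data of either sign and $\Bb=n\Dd$ with $\Dd$ bounded away from zero. For $m\ge 2$ and $n/m$ above a constant, Theorems \ref{thm:upper} and \ref{thm:lower} give the following worst-case orders for the algorithm that re-solves in every period.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
&Theorem 4 of \cite{LSY}&This paper\\ \hline
Regret&$O(\sqrt{mn})$&$\Theta\big(\sqrt{n\log m}+m\log\frac nm\big)$\\
$\max_i\E[(\bm A\bm x-\Bb)_i]$&$O(\sqrt{mn}\log n)$&$\Theta\big(m\log\frac nm\big)$\\
$\E\|(\bm A\bm x-\Bb)^+\|_2$&not stated&$\Theta\big(\sqrt{mn}+m^{3/2}\log\frac nm\big)$\\ \hline
\end{tabular}
\end{center}

From the perspective of the \textbf{competitive ratio}, we consider packing LPs with entries in $[0,1]$ and smallest capacity $B$. Theorem \ref{thm:packing} shows that the algorithm of \cite{AWY} is $(1-\epsilon)$-competitive when $B$ is a large enough multiple of
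\begin{equation}\label{Bstar}
B^*(m,\epsilon)=\frac{\ln m}{\epsilon^2}+\frac m\epsilon\ln\frac1\epsilon .
\end{equation}
The first term is necessary for every online algorithm \cite{AWY}. Theorem \ref{thm:sched} shows that, for large $n$, the second term is necessary for every version of the dual method whose re-solving times and capacity scalings are fixed in advance. The primal algorithm of \cite{KRTV} needs only the first term. For a fixed small $\epsilon$, the dual method therefore needs capacity linear in $m$, while the primal method needs capacity logarithmic in $m$.

\subsection{Related Literature}

Learning prices from a sample LP goes back to Devanur and Hayes \cite{DH}, Feldman et al.\ \cite{FHKMS}, and Agrawal, Wang and Ye \cite{AWY}. The last paper left a gap between its sufficient capacity $\epsilon^{-2}m\log(n/\epsilon)$ and its lower bound $\epsilon^{-2}\log m$. Molinaro and Ravi \cite{MR} removed the dependence on $n$ by perturbing the columns, and obtained $\epsilon^{-2}m^2\log(m/\epsilon)$. Logarithmic dependence on $m$ was later reached by different algorithms \cite{KRTV,GM,AD}. To our knowledge, the capacity needed by the dual method itself has remained open, with no lower bound beyond the one for all algorithms. The order \eqref{Bstar} improves on both \cite{AWY} and \cite{MR}. Another line of work \cite{LY,GGSXY,Lyu} improves the dependence on $n$ for i.i.d.\ data under growth or non-degeneracy conditions on the distribution. We assume no such conditions.

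Several of our tools have precedents. Exposing a random order backwards is the method of Kesselheim et al.\ \cite{KRTV}, and our estimates of the sample LP value follow theirs. The $\sqrt{n\log m}$ example adapts the hypercube construction of \cite{AWY}. The fact that inactive constraints do not affect an optimum underlies the sampling lemma of G\"artner and Welzl \cite{GW} and the scenario approach \cite{CC,CG}. Falsone et al.\ \cite{FMZPG} apply the scenario approach to a dual LP, and bound the probability that a new agent changes a resource-sharing solution. The associated partition of the Boolean cube appears in \cite{BG}, and changes of measure on stopping sets appear in \cite{Zuyev}. Proposition \ref{prop:conc} develops these ideas into a bound for weighted sums and samples of fixed size, with no dependence on $m$ or $n$. Finally, Carmon, Livni and Yehudayoff \cite{CLY} found a similar separation between dimension and sampling error in stochastic convex optimization. Their result concerns the objective value, whereas resource consumption is a subgradient of the dual objective.

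\section{Sample Linear Program and Dual Price Algorithms}

\subsection{Primal LP, Dual LP, and Sample Price}

We label the columns by $[n]=\{1,\dots,n\}$. Column $\pi(t)$ arrives in period $t$, where $\pi$ is a uniform permutation, and $S_t=\{\pi(1),\dots,\pi(t)\}$. For $S\subseteq[n]$ and a capacity vector $\be>\bm0$, the sample LP is
\begin{equation}\tag{S-LP}\label{SLP}
V(S,\be)=\max\Big\{\sum_{j\in S}r_jx_j:\ \sum_{j\in S}\Aa_jx_j\le\be,\ 0\le x_j\le1\Big\}.
\end{equation}
By duality, $V(S,\be)$ is the minimum over $\p\ge\bm0$ of
\[
F_{S,\be}(\p)=\be^\top\p+\sum_{j\in S}(r_j-\Aa_j^\top\p)^+ .
\]
We say that column $j$ \emph{passes} at $\p$ if $r_j>\Aa_j^\top\p$, and \emph{ties} if $r_j=\Aa_j^\top\p$. For every optimal pair $(\bm x,\p)$, complementary slackness gives $x_j=1$ when $j$ passes and $x_j=0$ when $r_j<\Aa_j^\top\p$. It also shows that row $i$ is tight when $p_i>0$.

Let $\p(S,\be)$ be the minimizer of least Euclidean norm. This convention rarely matters. The minimizers are the supergradients of the concave function $V(S,\cdot)$, so they are unique for almost every $\be$. We make the same general position assumption as \cite{AWY,LSY}. It holds almost surely after an arbitrarily small continuous perturbation of the rewards.

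\begin{assumption}[General Position]\label{as:gp}
At every $\p\ge\bm0$, at most $m$ columns tie.
\end{assumption}

The benchmark is $R_n^*=V([n],\Bb)$. For decisions $x_1,\dots,x_n$ indexed by period, we write $R_n=\sum_tr_{\pi(t)}x_t$ and $\bm A\bm x=\sum_t\Aa_{\pi(t)}x_t$. The indicator function is $I(\cdot)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Main Algorithms}

Algorithm \ref{alg:resolve} is Algorithm 3 of \cite{LSY}. It re-solves in every period and may violate the constraints. Algorithm \ref{alg:double} is the dynamic learning algorithm of \cite{AWY}. It re-solves when the sample doubles and is always feasible.

\begin{algorithm}[ht!]
\caption{Re-solving Algorithm \cite{LSY}}\label{alg:resolve}
\begin{algorithmic}[1]
\State Input: $\Dd=\Bb/n$. Set $\p_1=\bm0$
\For{$t=1,\dots,n$}
\State Set $x_t=I(r_{\pi(t)}>\Aa_{\pi(t)}^\top\p_t)$ and $\p_{t+1}=\p(S_t,t\Dd)$
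\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht!]
\caption{Doubling Algorithm \cite{AWY}}\label{alg:double}
\begin{algorithmic}[1]
\State Input: $\Bb$ and $\delta=2^{-K}$, where $K\ge2$ and $\delta n$ are integers
\State Reject the first $\delta n$ columns
\For{$\ell=\delta n,2\delta n,4\delta n,\dots,n/2$}
\State Set $h_\ell=\delta\sqrt{n/\ell}$ and $\p=\p\big(S_\ell,(1-h_\ell)\frac\ell n\Bb\big)$
\State For $\ell<t\le2\ell$, accept $\pi(t)$ if it passes at $\p$ and fits in the remaining capacity
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the Sample Price}

In this subsection $\be$ is fixed and omitted from the notation, and the data are arbitrary. Define
\[
Z(S)=\{j\in[n]:\ r_j\ge\Aa_j^\top\p(S)\}.
\]

\begin{lemma}\label{lem:local}
(a) If $S'\cap Z(S)=S\cap Z(S)$, then $\p(S')=\p(S)$.

(b) Let $\bm x$ be optimal for \eqref{SLP}. If $j\in S$ does not tie at $\p(S)$, then
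\[
I\big(r_j>\Aa_j^\top\p(S\setminus\{j\})\big)=x_j .
\]
\end{lemma}
\begin{proof}See Section \ref{pf:local}.\end{proof}

Part (b) says that the decision on a new column agrees with the primal solution that already includes this column, except at the ties. This is enough when the price is recomputed in every period. When one price serves many periods, we also need concentration. For weights $w_j$, write $w(U)=\sum_{j\in U}w_j$.

\begin{proposition}\label{prop:conc}
Let $T\subseteq[n]$ have $2\ell$ elements with weights $w_j\in[0,1]$. Let $S$ be a uniform $\ell$-subset of $T$, and put $Z=Z(S)\cap T$. For all $\mu,\lambda>0$,
\[
\prob\big(w(Z\cap S)\le\mu\ \text{ and }\ w(Z\setminus S)\ge\mu+\lambda\big)\le6\exp\Big(-\frac{\lambda^2}{20000(\mu+\lambda)}\Big).
\]
\end{proposition}
\begin{proof}See Section \ref{pf:conc}.\end{proof}

Up to constants, this is the bound for a price chosen before the sample is drawn, although $\p(S)$ has $m$ parameters fitted to $S$. The reason is Lemma \ref{lem:local}(a). It partitions the possible samples into subcubes on which the price is constant. Their probabilities sum to one under every sampling law, and this fact replaces the union bound over prices.

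\section{Regret and Constraint Violation}

\subsection{Assumptions and Performance Measures}

\begin{assumption}[Bounded Data]\label{as:bdd}
For all $j$, $|r_j|\le\bar r$ and $\|\Aa_j\|_\infty\le\bar a$. Moreover, $\Bb=n\Dd$ with $d_i\ge\underline d>0$ for all $i$.
\end{assumption}

Rewards and entries may be negative. As in \cite{LSY}, we measure the regret $R_n^*-\E[R_n]$, the expected excess $\E[(\bm A\bm x-\Bb)_i]$ in each row, and the violation $v(\bm x)=\|(\bm A\bm x-\Bb)^+\|_2$. For $m\le n$, put
\[
\Lambda=m\ln(en/m),\qquad\text{so that}\qquad\sum_{t=1}^n\min\{1,m/t\}\le\Lambda\le2\sqrt{mn}.
\]

\subsection{Algorithm Analyses}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:gp} and \ref{as:bdd}, for $1\le m\le n$, Algorithm \ref{alg:resolve} satisfies
\begin{align*}
R_n^*-\E[R_n]&\le\frac{10\bar r\bar a}{\underline d}\sqrt{n\ln(2m)}+\bar r\Lambda,\\
\E[(\bm A\bm x-\Bb)_i]&\le\bar a\Lambda\qquad(i=1,\dots,m),\\
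\E[v(\bm x)]&\le\bar a\sqrt m\,(\sqrt n+\Lambda).
\end{align*}
\end{theorem}
\begin{proof}See Section \ref{pf:upper}.\end{proof}

The term $\Lambda$ counts ties, since the arriving column is one of at most $m$ tied columns with probability at most $m/t$. We next show that almost all of this error can occur.

\subsection{Lower Bound Example}

\begin{example}\label{ex}
Let $n\ge m\ge2$, $\sigma=n^{-3}$, and $\bm g=(1-\sigma^2,\dots,1-\sigma^2,1)\in\mathbb R^m$. For $\chi\in\{+1,-1\}$ and $\alpha\in(0,1]$, the distribution $\mathcal P(\chi,\alpha)$ draws a quality $u$ uniformly from $(0,1)$. Independently, it makes the column plain or marked with probability $1/2$ each. A marked column also receives a uniform class $i\in[m-1]$. The column is
\[
(r,\Aa)=\begin{cases}
\alpha\,\big(1+\sigma^2u,\ \bm g\big)&\text{if plain},\\
(1-\sigma)\big(\chi+\sigma^2(1+u),\ \chi\bm g+\sigma\bm e_i\big)&\text{if marked with class }i.
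\end{cases}
\]
\end{example}

We call one column \emph{better} than another if its quality is higher. Qualities are almost surely distinct. At any price, at most one plain column and one column of each class can then tie, so Assumption \ref{as:gp} holds. Also $|r|\le2$, $\|\Aa\|_\infty\le1$, and $\sigma\le1/(4m)$. For $\chi=+1$ the data are nonnegative.

With $\chi=\alpha=1$, the example is a tiny perturbation of $m$ copies of one cardinality constraint. The sample LP spends almost all of its capacity on plain columns, and takes a negligible fraction of the best column of each class. The price does not record that this fraction is negligible. Every new column that is the best of its class so far is therefore accepted in full.

\begin{lemma}\label{lem:ex}
Let $S$ be a finite set of columns from Example \ref{ex}, let $\beta>0$, and let $\p$ be any minimizer of $F_{S,\beta\bm1}$. Consider one further column, and suppose that all qualities are distinct.
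\begin{itemize}
\item[(a)] Let $\chi=+1$. A marked column passes if it is better than every column of its class in $S$. A plain column passes if fewer than $(1-m\sigma)\beta/\alpha$ plain columns of $S$ are better.
\item[(b)] Let $\chi=-1$ and $\alpha=1$, and let $S$ contain more than $(1+m\sigma)\beta$ plain columns. A marked column passes if it is better than every column of its class in $S$. A plain column passes only if at most $(1+m\sigma)\beta$ plain columns of $S$ are better.
\end{itemize}
\end{lemma}
\begin{proof}See Section \ref{pf:ex}.\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0,C_1>0$ with the following property. Let $m\ge2$ and $n\ge C_0m$. Each inequality below holds for Algorithm \ref{alg:resolve} on some data set that satisfies Assumptions \ref{as:gp} and \ref{as:bdd} with $\bar r=2$, $\bar a=1$, and $\Dd=\frac14\bm1$:
\begin{itemize}
\item[(a)] $R_n^*-\E[R_n]\ge c\,(\sqrt{n\ln m}+\Lambda)$;
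\item[(b)] $\E[(\bm A\bm x-\Bb)_i]\ge(m-\frac54)\ln(n/m)-C_1m\ge c\Lambda$ for every $i$;
\item[(c)] $\E[v(\bm x)]\ge c\sqrt m\,(\sqrt n+\Lambda)$.
\end{itemize}
The data in (b) and (c) are nonnegative.
\end{theorem}
\begin{proof}See Section \ref{pf:lower}.\end{proof}

All three bounds of Theorem \ref{thm:upper} thus have the right order in $m$ and $n$. The second also has the right constant: for $\bar a=1$, the worst expected excess is $(1+o(1))\,m\ln(n/m)$ when $m$ and $n/m$ both grow.

\section{Competitive Ratio for Packing Linear Programs}

\subsection{Assumption and Performance Measure}

\begin{assumption}[Packing]\label{as:pack}
All rewards are nonnegative, all entries lie in $[0,1]$, and $B=\min_ib_i\ge1$.
\end{assumption}

In this section the rewards are unbounded, and $B$ need not grow with $n$. An algorithm is \emph{$\rho$-competitive} if it is always feasible and $\E[R_n]\ge\rho R_n^*$ for every data set that satisfies Assumptions \ref{as:gp} and \ref{as:pack}.

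\subsection{Algorithm Analyses}

\begin{theorem}\label{thm:packing}
Under Assumptions \ref{as:gp} and \ref{as:pack}, Algorithm \ref{alg:double} satisfies
\[
\E[R_n]\ge\Big(1-4\delta-C\sqrt{\frac{\ln(2m)}B}-C\,\frac{m\log_2(1/\delta)}B\Big)R_n^*
\]
for an absolute constant $C$.
\end{theorem}
\begin{proof}See Section \ref{pf:packing}.\end{proof}

The last term arises because each phase can exceed its planned consumption by about $m$.

\subsection{Lower Bound for All Schedules}

One might try to cancel this excess by shrinking the sample capacity further, or by re-solving at other times. The following class includes all such attempts.

\begin{definition}\label{def:sched}
A scheduled algorithm declares each period idle or active. For each active period $t$, it fixes a sample size $0\le\ell_t<t$ and a scalar $\gamma_t>0$. These choices may depend on $n$, $m$, $\Bb$ and the target accuracy, but not on the columns. In an idle period the algorithm rejects. In an active period it takes any minimizer of $F_{S_{\ell_t},\gamma_t\Bb}$ as its price, and accepts the column if it passes and fits.
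\end{definition}

The class contains Algorithm \ref{alg:double}, the one-time learning algorithm of \cite{AWY}, and Algorithm \ref{alg:resolve} with a feasibility check.

\begin{theorem}\label{thm:sched}
Let $m\ge2$, $0<\epsilon\le1/16$, and $\Bb=B\bm1$ with
\[
1\le B\le\frac{m}{50\epsilon}\ln\frac1\epsilon .
\]
For all $n\ge n_0(m,B,\epsilon)$, no scheduled algorithm is $(1-\epsilon)$-competitive.
\end{theorem}
\begin{proof}See Section \ref{pf:sched}.\end{proof}

The proof uses two instances. In the first, all columns fit, so a good schedule must plan to consume at nearly the full rate almost all the time. In the second, based on Example \ref{ex}, the same schedule also accepts order $m\log(1/\epsilon)$ marked columns and runs out of capacity early.

Theorem 2 of \cite{AWY} states that, on packing LPs with all capacities equal to $B$, no online algorithm in the random permutation model has a competitive ratio better than $1-\Omega(\sqrt{\log m/B})$. With this result we obtain the order of the required capacity.

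\begin{corollary}\label{cor}
There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for $m\ge2$, $\epsilon\le\epsilon_0$, integers $B\ge1$, $\Bb=B\bm1$, and all sufficiently large $n$. If $B\ge CB^*(m,\epsilon)$, then some scheduled algorithm is $(1-\epsilon)$-competitive. If $B\le cB^*(m,\epsilon)$, then none is.
\end{corollary}
\begin{proof}See Section \ref{pf:cor}.\end{proof}

\section{Algorithm Discussion}

\subsection{Comparison with the Primal and One-Pass Algorithms}

Li, Sun and Ye bound $\E[v(\bm x)]$ by $O(m\sqrt n)$ for their one-pass algorithm, and by $O(\sqrt{mn}\log n)$ for the primal algorithm of \cite{KRTV}. For Algorithm \ref{alg:resolve} they bound only the expected excess of each row. Theorems \ref{thm:upper} and \ref{thm:lower} show that Algorithm \ref{alg:resolve} matches the primal guarantee in the Euclidean norm only for $m$ up to about $\sqrt n$. At $m=n^{2/3}$, for example, its violation can be of order $n\log n$, against $O(n^{5/6}\log n)$ for the primal algorithm. When $m$ is a small constant fraction of $n$, its violation can reach the order $m\sqrt n$ of the one-pass guarantee.

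\subsection{Adaptive and Regularized Prices}

Theorem \ref{thm:sched} concerns exact sample duals whose capacities are predetermined multiples of $\Bb$. It does not apply to every algorithm that posts prices. In particular, it does not cover regularized duals, or re-solving with the remaining inventory as in \cite{LY}. We leave the worst-case dependence on $m$ of the latter method as an open question.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A\arabic{subsection}}

\subsection{Concentration Inequalities}

\begin{lemma}\label{lem:hoef}
Let $X$ be a sum of $s$ independent variables in $[0,1]$, or of $s$ numbers drawn without replacement from a list in $[0,1]$. Then $\E e^{\theta(X-\E X)}\le e^{s\theta^2/8}$ for all real $\theta$, and for $\lambda>0$,
\[
\prob(X\ge\E X+\lambda)\le\min\Big\{e^{-2\lambda^2/s},\ e^{-\lambda^2/(2\E X+2\lambda)}\Big\},\qquad
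\prob(X\le\E X-\lambda)\le e^{-\lambda^2/(2\E X)}.
\]
\end{lemma}
\begin{proof}
These are the Chernoff--Hoeffding bounds. Theorem 4 of \cite{Hoeffding} transfers them to sampling without replacement.
\end{proof}

Put $L=\ln(2m)$, so that $\ln2\le L\le m$. Suppose that $X_1,\dots,X_m$ satisfy $\prob(X_i\ge\mu+\lambda)\le6e^{-c\lambda^2/(\mu+\lambda)}$ for all $\lambda>0$. A union bound gives
\begin{equation}\label{maxineq}
\E\big(\max_iX_i-\mu\big)^+\le\int_0^\infty\min\big\{1,6me^{-c\lambda^2/(\mu+\lambda)}\big\}\,d\lambda\le C(\sqrt{\mu L}+L).
\end{equation}

\subsection{Proof of Lemma \ref{lem:local}}\label{pf:local}

\begin{proof}
Let $\p=\p(S)$. For (a), every column in the symmetric difference of $S$ and $S'$ has $r_j<\Aa_j^\top\p$. Hence $F_S=F_{S'}$ near $\p$, and by convexity $\p$ minimizes $F_{S'}$. The two convex sets of minimizers coincide near $\p$. Thus $\p$ minimizes the norm locally, and therefore globally, among the minimizers of $F_{S'}$.

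For (b), let $\p'=\p(S\setminus\{j\})$. If $r_j<\Aa_j^\top\p$, then $x_j=0$, and $\p'=\p$ by (a). If $r_j>\Aa_j^\top\p$, then $x_j=1$. In this case, adding $F_S(\p)\le F_S(\p')$ and $F_{S\setminus\{j\}}(\p')\le F_{S\setminus\{j\}}(\p)$ gives
\[
0<(r_j-\Aa_j^\top\p)^+\le(r_j-\Aa_j^\top\p')^+.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:conc}}\label{pf:conc}

\begin{proof}
Let $\mathcal E$ be the event in the statement. It suffices to prove $\prob(\mathcal E)\le6\exp(-10^{-4}\lambda^2/\mu)$ for $\lambda\le\mu$. Indeed, if $\lambda>\mu$, then replacing both parameters by $(\mu+\lambda)/2$ enlarges $\mathcal E$ and gives the stated bound.

Put $\theta=\lambda/(100\mu)\le1/100$. Our target is $6e^{-\theta^2\mu}$, so we may assume $\theta^2\mu\ge1$. Then $\theta\mu\ge100$, and $k=\lceil6\theta\mu\rceil$ is at most $7\theta\mu$.

The \emph{cell} of a set $U\subseteq T$ is the family $\{U'\subseteq T:U'\cap Z(U)=U\cap Z(U)\}$. By Lemma \ref{lem:local}(a), $Z(\cdot)$ is constant on each cell, so the cells partition the subsets of $T$. Let $S'$ be any random subset of $T$. For a cell $\mathcal C$ that $S$ can occupy, set $\Gamma(\mathcal C)=\prob(S'\in\mathcal C)/\prob(S\in\mathcal C)$. Evaluated at the cell of $S$, this ratio has mean at most one. Therefore
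\begin{equation}\label{markov}
\prob(\Gamma\ge y)\le1/y\qquad(y>0).
\end{equation}

The cell of $S$ determines $Z_1=Z\cap S$ and $Z_0=Z\setminus S$. Put $s_1=\ell-|Z_1|$ and $s_0=\ell-|Z_0|$. The cell has probability $\binom{s_1+s_0}{s_1}/\binom{2\ell}\ell$. Given the cell, $S\setminus Z$ is a uniform $s_1$-subset of the $s_1+s_0$ elements of $T\setminus Z$. Define
\[
\varrho_i=\binom{s_1+s_0}{s_1-i}\Big/\binom{s_1+s_0}{s_1},\qquad\text{so that}\qquad
\varrho_i\ge\Big(\frac{s_1-k}{s_0+k}\Big)^i\quad\text{if }0\le i\le k\le s_1 .
\]

\textbf{Step 1: unbalanced cells.} Call a cell balanced if $s_1\le(1+\theta)s_0+3k$ and $s_0\le(1+\theta)s_1+3k$. If $k>\ell$, every cell is balanced. Otherwise let $S'$ be a uniform subset of size $\ell-k$. Since $\binom{2\ell}{\ell-k}\le\binom{2\ell}\ell$, we have $\Gamma\ge\varrho_k$. When the first balance condition fails, $\varrho_k\ge(1+\theta)^k\ge e^{3\theta^2\mu}$. A uniform subset of size $\ell+k$ treats the second condition in the same way. By \eqref{markov}, unbalanced cells have total probability at most $2e^{-3\theta^2\mu}$.

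\textbf{Step 2: balanced cells with $s_1\ge\mu$.} Obtain $S'$ from a uniform $\ell$-subset by deleting each element $j$ independently with probability $\theta w_j$. Summing over the set $U$ of deleted elements of $Z_0$ gives
\[
\Gamma=\prod_{j\in Z_1}(1-\theta w_j)\sum_{U\subseteq Z_0}\varrho_{|U|}\prod_{j\in U}\theta w_j .
\]
In the present case $k\le7\theta s_1$, so
\[
\frac{s_1-k}{s_0+k}\ge\frac{1-7\theta}{1+29\theta}\ge\rho:=1-36\theta .
\]
On $\mathcal E$, choose $Z_0'\subseteq Z_0$ with $\mu+\lambda\le w(Z_0')\le\mu+\lambda+1\le3\mu$. Consider the law on subsets $U\subseteq Z_0'$ that is proportional to $\prod_{j\in U}\rho\theta w_j$. It includes each $j$ independently with probability at most $\theta w_j$. The mean of $|U|$ is therefore at most $3\theta\mu\le k/2$, and $|U|\le k$ with probability at least $1/2$. It follows that
\begin{align*}
\Gamma&\ge\frac12\prod_{j\in Z_1}(1-\theta w_j)\prod_{j\in Z_0'}(1+\rho\theta w_j)\\
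&\ge\frac12\exp\big(-(\theta+\theta^2)\mu+(\theta-37\theta^2)(\mu+\lambda)\big)\ \ge\ \frac12e^{25\theta^2\mu}.
\end{align*}
By \eqref{markov}, this part of $\mathcal E$ has probability at most $2e^{-25\theta^2\mu}$.

\textbf{Step 3: balanced cells with $s_1<\mu$.} On $\mathcal E$ we now have $w(S)\le2\mu$ and
\[
\lambda\le w(Z_0)-w(Z_1)=\underbrace{w(T)-2w(S)}_{D_1}+\underbrace{2w(S\setminus Z)-w(T\setminus Z)}_{D_2}.
\]
Given the cell, the mean of $D_2$ is at most $(s_1-s_0)^+\le\theta\mu+3k\le\lambda/4$. By Lemma \ref{lem:hoef}, $D_2\ge\lambda/2$ has conditional probability at most $e^{-\lambda^2/(32\mu)}$.

If instead $D_1\ge\lambda/2$ and $w(S)\le2\mu$, then $D_1\ge D:=\max\{\lambda/2,\,w(T)-4\mu\}$. Since $w(T)\le D+4\mu$, the lower tail bound for $w(S)$ gives
\[
\prob(D_1\ge D)\le e^{-D^2/(4D+16\mu)}\le e^{-\lambda^2/(72\mu)}.
\]
The three steps together give $\prob(\mathcal E)\le6e^{-\theta^2\mu}$.
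\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

\begin{proof}
Let $\mathcal G_t$ be generated by $\pi(t+1),\dots,\pi(n)$. Given $\mathcal G_t$, the set $S_t$ is known and $\pi(t)$ is uniform in it. For $t\ge2$, put $V_t=V(S_t,(t-1)\Dd)$. Apply Lemma \ref{lem:local}(b) with $S=S_t$ and $\be=(t-1)\Dd$. At most $\min\{m,t\}$ columns of $S_t$ tie, so
\begin{align}
\big|\E[r_{\pi(t)}x_t\mid\mathcal G_t]-V_t/t\big|&\le\bar r\min\{1,m/t\},\label{loo-r}\\
\E[a_{i,\pi(t)}x_t\mid\mathcal G_t]&\le d_i+\bar a\min\{1,m/t\}.\label{loo-a}
\end{align}
Inequality \eqref{loo-a} is trivial for $t=1$. Summing it over $t$ proves the second bound.

The variable $a_{i,\pi(t)}x_t$ is $\mathcal G_{t-1}$-measurable. Hence
\[
M_i=\sum_{t=1}^n\big(a_{i,\pi(t)}x_t-\E[a_{i,\pi(t)}x_t\mid\mathcal G_t]\big)
\]
is a sum of martingale differences in reverse time, and $\E M_i^2\le n\bar a^2$. Since $(\bm A\bm x-\Bb)_i\le M_i+\bar a\Lambda$, we obtain $\E[v(\bm x)]\le(\sum_i\E M_i^2)^{1/2}+\bar a\sqrt m\,\Lambda$. This is the third bound.

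For the regret, let $\bm x^*$ attain $R_n^*$, and for $t\ge2$ put
\[
U=\max_i\Big(\sum_{j\in S_t}a_{ij}x_j^*-(t-1)d_i\Big)^+ .
\]
The sum in row $i$ has mean at most $t\min\{d_i,\bar a\}\le(t-1)d_i+\bar a$. By Lemma \ref{lem:hoef}, it is subgaussian with variance proxy $t\bar a^2$. Thus $\E U\le\bar a(1+\sqrt{2tL})\le2.5\,\bar a\sqrt{tL}$.

Restrict $\bm x^*$ to $S_t$ and divide it by $1+U/((t-1)\underline d)$. The result is feasible for $V_t$, and the division loses at most $t\bar rU/((t-1)\underline d)$ in reward. Therefore
\[
\frac{\E V_t}t\ge\frac{R_n^*}n-\frac{5\bar r\bar a}{\underline d}\sqrt{\frac Lt}.
\]
Combine this with \eqref{loo-r} and sum over $t\ge2$. The first period earns a nonnegative reward, so it contributes at most $R_n^*/n\le\bar r$ to the regret. This proves the first bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ex}}\label{pf:ex}

\begin{proof}
Define $z$ by $\bm g^\top\p=1+\sigma^2z$. For a plain column, $r-\Aa^\top\p$ has the sign of $u-z$. For a column of class $i$, it has the sign of $1+u-\chi z-p_i/\sigma$. Take a primal optimum $\bm x$ and put
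\[
y_0=\alpha\sum_{j\text{ plain}}x_j,\qquad y_i=(1-\sigma)\sum_{j\text{ in class }i}x_j,\qquad Y=y_0+\chi\sum_{i=1}^{m-1}y_i .
\]
Row $m$ reads $Y\le\beta$, and row $i<m$ reads $(1-\sigma^2)Y+\sigma y_i\le\beta$. We use two observations.
\begin{itemize}
\item[(i)] Suppose that $p_i>0$ for some $i<m$. Then row $i$ is tight, so $y_i\ge\sigma\beta>0$. Some sampled column of class $i$ therefore satisfies $1+u\ge\chi z+p_i/\sigma$, and every better column of this class passes.
\item[(ii)] Suppose that $z\ge-2$ and $\chi z\ge-2$. By (i), $p_i\le4\sigma$ for all $i<m$. Hence $p_m\ge1-2\sigma^2-4(m-1)\sigma>0$ and $Y=\beta$. The other rows give $y_i\le\sigma\beta$, so $|y_0-\beta|\le m\sigma\beta$.
\end{itemize}

\textbf{For part (a)}, if $z\le0$, every plain column passes. If $z>0$, then (ii) shows that at least $(1-m\sigma)\beta/\alpha>0$ sampled plain columns have $u\ge z$. All of them are better than a new plain column that does not pass. This proves the claim on plain columns, and it shows that $z<1$ in both cases. Consequently every column of class $i$ passes when $p_i=0$, and (i) covers the case $p_i>0$.

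\textbf{For part (b)}, if $z<-2$, then $\bm x$ takes every plain column and no marked one, which is infeasible. If $z>2$, then $y_0=0$ and the left side of every row is at most zero. This forces $\p=\bm0$, contradicting $z>2$. So $|z|\le2$, and (ii) gives $y_0\le(1+m\sigma)\beta$. Some plain column is then not fully taken, so $z>0$. Every column of class $i$ therefore passes when $p_i=0$, and (i) covers the case $p_i>0$. Finally, if a new plain column passes, then all better sampled plain columns are fully taken. There are at most $y_0$ of them.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\begin{proof}
We use four instances. The first two are i.i.d.\ samples from Example \ref{ex}. Given the unordered sample, the order is uniform, so a lower bound in expectation holds for some fixed data set.

Call a marked column a \emph{record} if it is better than all earlier columns of its class. The probability of a record in period $t$ equals the expected number of classes present by time $t$, divided by $t$. The expected number of records in periods $m,\dots,n$ is thus at least
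\begin{equation}\label{records}
\sum_{t=m}^n\frac{m-1}t\big(1-e^{-t/(2m)}\big)\ge(m-1)\big(\ln(n/m)-2\big).
\end{equation}

\textbf{Instance 1: excess of order $\Lambda$.} Sample from $\mathcal P(+1,1)$. By Lemma \ref{lem:ex}(a), all records counted in \eqref{records} are accepted. Let $N_t$ be the number of plain columns among the first $t$. By the same lemma and exchangeability, a plain column is accepted in period $t$ with probability at least
\[
\frac1t\,\E\min\Big\{N_t,\ (1-m\sigma)\frac{t-1}4\Big\}\ge\frac14-\frac1{4t}-m\sigma-e^{-t/8}.
\]
Summing, and using $\ln n\le\ln(n/m)+m$, we obtain
\[
\E\sum_tx_t\ge\frac n4+\Big(m-\frac54\Big)\ln\frac nm-Cm .
\]
Every entry is at least $1-2\sigma$, so $(\bm A\bm x)_i\ge\sum_tx_t-1$ in every row. This proves (b) when $C_0$ is large enough. Since $v(\bm x)\ge m^{-1/2}\sum_i(\bm A\bm x-\Bb)_i$, it also gives $\E[v(\bm x)]\ge c\sqrt m\,\Lambda$.

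\textbf{Instance 2: regret of order $\Lambda$.} Sample from $\mathcal P(-1,1)$. Using only plain columns gives $\E R_n^*\ge\E\min\{N_n,n/4\}\ge n/4-C$. In period $t\ge2$, the hypothesis of Lemma \ref{lem:ex}(b) can fail only if $N_{t-1}\le(t-1)/3$, which has probability at most $e^{-(t-1)/18}$. A plain column is therefore accepted with probability at most
\[
\frac{(1+m\sigma)(t-1)/4+1}t+e^{-(t-1)/18}\le\frac14+\frac3{4t}+m\sigma+e^{-(t-1)/18}.
\]
Likewise, the expected number of rejected records is at most $C$. Plain rewards are at most $1+\sigma^2$, and marked rewards are at most $-1+3\sigma$. By \eqref{records},
\[
\E[R_n^*-R_n]\ge\Big(m-\frac74\Big)\ln\frac nm-Cm\ge c\Lambda .
\]

\textbf{Instance 3: regret of order $\sqrt{n\ln m}$.} Let $k=\lfloor\log_2m\rfloor$. Form $\lfloor n/2\rfloor$ pairs of columns, and divide the pairs into $k$ groups of sizes $n_1,\dots,n_k\ge n/(4k)$. Each pair has one column of type $0$ and one of type $1$. Index the rows by $\bm\omega\in\{0,1\}^k$, repeating rows to reach $m$. In row $\bm\omega$, a column of group $s$ has entry $1/2$ if its type is $\omega_s$, and entry $0$ otherwise. If $n$ is odd, add a column with $\Aa=\bm0$. Choose generic rewards in $[1,1+1/n]$, so that Assumption \ref{as:gp} holds. All columns fit, so $R_n^*\ge n$.

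Let $D_s$ be the difference between the numbers of columns of the two types that $S_t$ contains from group $s$. The row that selects the majority type in each group has at least $(t-1)/2+\frac12\sum_s|D_s|$ nonzero entries in $S_t$. Its capacity in $V_t$ admits only $(t-1)/2$ of them. Hence
\[
V_t\le(1+1/n)\Big(t-\frac12\sum_s|D_s|\Big).
\]
Let $Q_s\le n_s$ count the pairs of group $s$ with exactly one member in $S_t$. For $n/4\le t\le n/2$ we have $\E Q_s\ge3n_s/8$. Given these pairs, $D_s$ is a sum of $Q_s$ independent signs. Khintchine's inequality gives
\[
\E|D_s|\ge\E\sqrt{Q_s/2}\ge\E Q_s/\sqrt{2n_s}\ge c\sqrt{n/k}.
\]
Summing \eqref{loo-r} now yields $R_n^*-\E[R_n]\ge c\sqrt{nk}-2\Lambda-1$. The larger of this bound and the bound for Instance 2 is at least $c(\sqrt{n\ln m}+\Lambda)$, which proves (a).

\textbf{Instance 4: violation of order $\sqrt{mn}$.} Let $\Aa_j=\bm1$ for all $j$, with distinct rewards in $[1,2]$. In period $t\ge2$, the sample LP fills its capacity $(t-1)/4$. The new column is therefore accepted if fewer than $(t-1)/4$ earlier rewards are larger. Relative ranks in a uniform permutation are independent, so these events are independent, with probabilities $1/4+O(1/t)$. The central limit theorem gives $\E(\sum_tx_t-n/4)^+\ge c\sqrt n$ for large $n$. Thus $\E[v(\bm x)]\ge c\sqrt{mn}$. Together with Instance 1, this proves (c).
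\end{proof}

\subsection{Proof of Theorem \ref{thm:packing}}\label{pf:packing}

\begin{proof}
Let $\eta=\sqrt{L/B}+mK/B$ and $w_{ij}=a_{ij}B/b_i\in[0,1]$. The \emph{load} of a fractional selection $\bm y$ is $\max_i\sum_jw_{ij}y_j$. The selection is feasible exactly when its load is at most $B$. For the phase $(\ell,2\ell]$, put $\nu=\ell B/n$ and $\be=(1-h_\ell)\frac\ell n\Bb$. Since $h_\ell\le\sqrt\delta\le1/2$, we have $\min_i\beta_i\ge\nu/2$. We first bound the reward and the load of the passing columns, and then account for those that do not fit.

\textbf{Step 1: reward of the passing columns.} For $t>\ell$, the pair $(S_\ell,\pi(t))$ has the same law as $(S_\ell,\pi(\ell+1))$. Let $S=S_{\ell+1}$, $V=V(S,\be)$, and $\p=\p(S,\be)$. A column that ties at $\p$ has reward
\[
r_j=\Aa_j^\top\p\le\|\p\|_1\le2\be^\top\p/\nu\le2V/\nu .
\]
By Lemma \ref{lem:local}(b), the expected passing reward in each period of the phase is at least $(1-2m/\nu)^+\,\E V/(\ell+1)$.

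Let $\bm x^*$ attain $R_n^*$, and let $H$ be the load of its restriction to $S$. This restriction becomes feasible for $V$ after multiplication by
\[
(1-h_\ell)\frac\nu{\max\{\nu,H\}}\ge1-h_\ell-\frac{(H-\nu)^+}\nu .
\]
Condition on $j\in S$. Column $j$ contributes at most $1$ to each row, and the other $\ell$ columns contribute a mean of at most $\frac\ell{n-1}\min\{B,n-1\}\le\nu+1$. Lemma \ref{lem:hoef} and \eqref{maxineq} give $\E[(H-\nu)^+\mid j\in S]\le C(\sqrt{\nu L}+L)$. Summing over $j$ with weights $r_jx_j^*$, we get
\[
\E V\ge\frac{\ell+1}nR_n^*\Big(1-h_\ell-C\sqrt{L/\nu}-CL/\nu\Big).
\]
The expected passing reward of the phase is therefore at least $\frac\ell nR_n^*(1-h_\ell-C\sqrt{L/\nu}-Cm/\nu)$. There are $K$ phases, with $\sum_\ell\ell/n=1-\delta$ and $\sum_\ell\sqrt{\ell/n}\le3$. So the total passing reward $\hat R$ satisfies
\begin{equation}\label{passing}
\E\hat R\ge(1-4\delta-C\eta)R_n^* .
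\end{equation}

\textbf{Step 2: load of the passing columns.} The sampled columns that pass at $\p(S_\ell,\be)$ are fully taken by the sample LP, and at most $m$ columns tie. Hence $Z(S_\ell)\cap S_\ell$ always has load at most $\nu+m$. Condition on $T=S_{2\ell}$ and apply Proposition \ref{prop:conc} to each row with $\mu=\nu+m$. Let $D_\ell\ge0$ be the amount by which the load of the passing columns of the phase exceeds $\nu$. By \eqref{maxineq},
\[
\E D_\ell\le m+C\big(\sqrt{(\nu+m)L}+L\big)\le C(\sqrt{\nu L}+m).
\]
Thus $D=\sum_\ell D_\ell$ satisfies $\E D\le C\eta B$. The passing columns have total load at most $B+D$. Scaling them down to a feasible solution shows that $\hat R\le(1+D/B)R_n^*$.

\textbf{Step 3: columns that do not fit.} Condition on the first $n/2$ arrivals. This determines $D$ and the set of all passing columns. If $D>B/2$, the lost reward is at most $\hat R\le3(D/B)R_n^*$.

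Suppose that $D\le B/2$. In each half of the horizon, the passing columns have load at most $B/2+D\le B$. In particular, all passing columns of the first half fit. Generate the order of the second half by independent uniform time stamps in $[0,1]$, and consider a passing column with stamp $s$. In each row, the earlier passing columns of the second half contribute an independent sum with mean at most $s(B/2+D)$. The column can fail to fit only if one of these sums exceeds its mean by
\[
\lambda_s=(1-s)B/2-2D-1 .
\]
When $\lambda_s>0$, Lemma \ref{lem:hoef} bounds this probability by $\min\{1,me^{-\lambda_s^2/(3B)}\}$. Integrating over $s$, the column is lost with probability at most $\frac2B(2D+1+C\sqrt{BL})$. Here $\hat R\le\frac32R_n^*$.

In both cases the conditional expected loss is at most $C(D/B+\eta)R_n^*$. Taking expectations and subtracting from \eqref{passing} completes the proof.
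\end{proof}

\subsection{Proof of Theorem \ref{thm:sched}}\label{pf:sched}

\begin{proof}
Suppose that a scheduled algorithm is $(1-\epsilon)$-competitive. All $o(1)$ terms below refer to $n\to\infty$ with $m,B,\epsilon$ fixed, and they are uniform over schedules. Define
\[
q_t=\min\Big\{1,\frac{n\gamma_t+1}{\ell_t+1}\Big\}\quad\text{in active periods},\qquad q_t=0\quad\text{in idle periods}.
\]

\textbf{The first instance.} Let $\Aa_j=(B/n)\bm1$ for all $j$, with distinct rewards in $[1,1+\kappa]$. All columns fit, so $R_n^*\ge n$. If the column of an active period $t$ passes, the sample LP fully takes every sampled column with a larger reward. There are then at most $n\gamma_t$ such columns. Their number is uniform on $\{0,\dots,\ell_t\}$, so the column passes with probability at most $q_t$. Letting $\kappa\to0$ gives
\begin{equation}\label{qsum}
\sum_{t=1}^n(1-q_t)\le\epsilon n .
\end{equation}
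In particular, at most $\epsilon n$ periods are idle.

\textbf{The second instance.} Draw $n-1$ independent columns from $\mathcal P(+1,2B/n)$. At a uniform position, insert a special column $(M,\bm1)$ with $M=20n/\epsilon$. Then $R_n^*\ge M$. If the special column ties at some $\p\ge\bm0$, no plain column does, so Assumption \ref{as:gp} holds.

Let $t^*=\lfloor(1-4\epsilon)n\rfloor$. Condition on the special column arriving after $t^*$, which has probability at least $4\epsilon$. The first $t^*$ columns are then i.i.d. Let $X$ be the total demand in row $m$ of the columns that pass in active periods up to $t^*$. We claim that
\begin{equation}\label{claim}
\prob(X>B)\ge0.3\qquad\text{for large }n .
\end{equation}
If $X>B$, some passing column did not fit. Some row then has less than one unit left, so the special column is rejected. Thus \eqref{claim} gives
\[
\E[R_n]\le(1-1.2\epsilon)M+2n<(1-\epsilon)M .
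\]
Given the unordered data, the order is uniform. So some fixed data set contradicts the competitive ratio.

It remains to prove \eqref{claim}. Call an active period $t\le t^*$ \emph{short} if $\ell_t<\sqrt n$, and \emph{long} otherwise. Put $\zeta=n^{-1/8}$.

\textbf{Case 1: at least $\zeta n$ periods are short.} Consider marked columns of quality above $1-n^{-3/4}$. With probability $1-o(1)$, none occurs among the first $\sqrt n$ columns. By Lemma \ref{lem:ex}(a), each one that arrives in a short period then passes. The number of such arrivals is binomial with mean at least $n^{1/8}/2$. Hence $X>B$ with probability $1-o(1)$.

\textbf{Case 2: fewer than $\zeta n$ periods are short.} We count plain and marked columns separately.

Let $t$ be long with $q_t>\zeta$, and call a column \emph{$t$-good} if it is plain with quality above $1-(q_t-\zeta)$. The number of $t$-good columns in the sample is binomial with mean $\ell_t(q_t-\zeta)/2$. Except with probability $e^{-\zeta^2\ell_t/8}\le e^{-n^{1/4}/8}$, it is at most
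\[
\frac{\ell_tq_t}2-\frac{\zeta\ell_t}4<(1-m\sigma)\frac{n\gamma_t}2 .
\]
The inequality holds for large $n$ because $n\gamma_t\ge q_t\ell_t-1$ and $\zeta\ell_t\ge n^{3/8}$. Its right side is the threshold of Lemma \ref{lem:ex}(a) for $\beta=\gamma_tB$ and $\alpha=2B/n$. By a union bound, with probability $1-o(1)$, every $t$-good arrival in such a period $t$ passes.

The events that period $t$ brings a $t$-good column are independent, with probabilities $(q_t-\zeta)/2$. By \eqref{qsum}, these probabilities sum to at least $(t^*-\epsilon n-2\zeta n)/2$. Each such column demands $2B/n$ in row $m$. By Chebyshev's inequality, with probability $1-o(1)$ the plain columns contribute at least
\begin{equation}\label{plainpart}
(1-5\epsilon)B-o(1)
\end{equation}
to $X$.

For each $t\in(\epsilon n,t^*]$, select exactly $m-1$ of the first $t$ columns by a rule that ignores their order and includes the best column of every class present. Let $E_t$ be the event that the column of period $t$ is selected. Exposing the order backwards shows that the $E_t$ are independent, with $\prob(E_t)=(m-1)/t$. With probability $1-o(1)$, all classes are present by time $\epsilon n$. On this event, $E_t$ means that the column is the best of its class so far. By Lemma \ref{lem:ex}(a), it then passes whenever $t$ is active.

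Let $N$ count the active periods in $(\epsilon n,t^*]$ in which $E_t$ occurs. At most $\epsilon n$ periods are idle, so for large $n$,
\[
\E N\ge(m-1)\Big(\ln\frac{1-4\epsilon}{2\epsilon}-o(1)\Big)\ge\max\Big\{\frac m4\ln\frac1\epsilon,\ \frac74\Big\}.
\]
Here we used $(1-4\epsilon)/(2\epsilon)\ge\frac32\epsilon^{-1/2}\ge6$. Since $\mathrm{Var}(N)\le\E N$, Cantelli's inequality gives
\[
\prob(N>\E N/2)\ge\frac{\E N}{\E N+4}\ge\frac7{23}.
\]
Each marked column demands $1-\sigma$ in row $m$. Together with \eqref{plainpart}, with probability at least $7/23-o(1)$ we have
\[
X\ge B-5\epsilon B+\frac m8\ln\frac1\epsilon-o(1)>B,
\]
because $5\epsilon B\le\frac m{10}\ln\frac1\epsilon$. As $7/23>0.3$, this proves \eqref{claim}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{pf:cor}

\begin{proof}
For the first statement, choose $\delta=2^{-K}\in(\epsilon/32,\epsilon/16]$. Run Algorithm \ref{alg:double} on the first $n'=2^K\lfloor n/2^K\rfloor$ columns and reject the rest. The expected LP optimum of these columns is at least $(n'/n)R_n^*$, and $n'/n\to1$. Theorem \ref{thm:packing} gives the result when $C$ is large enough.

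For the second statement, Theorem \ref{thm:sched} applies unless $B>\frac m{50\epsilon}\ln\frac1\epsilon$. In that case, taking $c\le1/100$, the condition $B\le cB^*$ implies $B\le2c\,\epsilon^{-2}\ln m$. We then apply the lower bound of \cite{AWY} stated before the corollary, with $c$ small enough. That bound extends to all larger $n$ and to data in general position, because an online algorithm can itself insert negligible columns at random positions and perturb the rewards.
\end{proof}

\end{document}
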